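\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pb}{\bar p}

\title{Saturation of the Local Bound in Random\\ Restricted Crew Scheduling Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The waiting-time of a crew scheduling problem is at least the sum of the ground-state energies of its airports. We determine when this local bound is attained in spite of the global restrictions, for two ensembles with uniformly random timetables.

For any fixed feasible network, with limits on leg-count and duration and with frequencies proportional to $N\to\infty$, the bound is attained with high probability if and only if two conditions hold: every connection occurs in some fractional decomposition of the traffic into legal itineraries, and an explicit family of matrices has maximal rank. If the rank condition fails, the excess is of order $\sqrt N$ with positive probability.

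The second ensemble has $N_a$ randomly wired airports with $N\to\infty$ departures each, a fixed limit $L\ge4$ on the leg-count, no limit on duration, and a fixed fraction $p\in(1/(L-1),1)$ of departures bound for the home-base. The bound is then attained with probability $e^{-\lambda}+o(1)$, where $\lambda$ is an explicit constant times $N_a/N^{L-3}$. When $\lambda$ has a finite limit, the excess is asymptotically Poisson.

In both ensembles, whenever the bound is attained with high probability, an exactly optimal schedule is found in polynomial time with high probability.
\end{abstract}

\section{Introduction}

In airline crew scheduling, a periodic set of flights must be divided into rotations that begin and end at a home-base. The rotations have limited leg-count and duration, and the total waiting-time is to be minimized. Without the restrictions, the problem falls apart into one pairing problem per airport, and the minima of these add up to a lower bound $E_0$.

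The algorithm of Lagerholm, Peterson and S\"oderberg \cite{Potts,long} searches among the states that attain $E_0$, and they report that a legal one almost always exists. In ref.~\cite{stat} they studied one airport with random arrival and departure times, found its ground-state to be highly degenerate, and proposed this as the explanation. Degeneracy alone does not decide the matter, since the restrictions couple the airports.

The local problem is well understood, both algorithmically \cite{Orlin,fair} and statistically \cite{stat,CES}. Closely related restricted problems are NP-hard \cite{MPT,DMS}. For random vehicle routing with time windows, Bramel and Simchi-Levi \cite{BS} showed that a linear programming bound has vanishing \emph{relative} error. For a single matching queue in heavy traffic, Bu\v{s}i\'c and Meyn \cite{BM} came within a constant of a one-dimensional lower bound. We know of no earlier theorem on the \emph{exact} saturation of $E_0$ in a random restricted problem.

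Here we settle that question for two ensembles, in each of which every airport is a random local problem in the sense of ref.~\cite{stat}. Unlike in the test problems of ref.~\cite{long}, no solution is planted.
\begin{itemize}
\item For a fixed feasible network flown at high frequency, there are exactly two obstacles to saturation (Theorem~\ref{fixed}). One is a connection that no solution can use. The other, which we call a resonance, is a conservation law beyond the conservation of crews. A resonance can make the saturation probability converge to a number strictly between 0 and 1.
\item For a random network of $N_a$ airports of size $N\to\infty$, with only a fixed limit $L\ge4$ on the leg-count and with enough flights to the home-base, saturation is lost when $N_a$ reaches the order $N^{L-3}$. We obtain the limiting probability in closed form, along with the distribution of the excess (Theorem~\ref{random}).
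\end{itemize}

The method rests on one observation. A large airport nearly always has many crews on the ground, so a ground-state is inflexible only near the moment when the airport is empty. A flight seldom has both ends at such moments. It can therefore be assigned as its inflexible end demands, and the other end absorbs the change.

For a fixed network we first solve a Brownian version of the problem. This step, and the pooling of queues by a connected compatibility graph, borrow ideas from heavy-traffic theory \cite{HL,BM}. The solution is then rounded and repaired at no cost. For a random network we show that the only significant obstacles are chains of forced connections, and we count them.

Section 2 defines the ensembles. Fixed networks are treated in Section 3 and random networks in Section 4; these two sections can be read independently. Section 5 concludes.

\section{Restricted Crew Scheduling}

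\subsection{The Local Problem}

We use the period as the unit of time, and recall some facts from ref.~\cite{stat}. An airport has equally many arrivals ($A$) and departures ($D$), together called \emph{events}. A \emph{pairing} is a bijection between the arrivals and the departures. Its \emph{energy} is the sum of the waits $(t^d-t^a)\bmod 1$. This is the integral over one period of its \emph{queue}, the number of waiting crews.

The queues of two pairings differ by an integer constant. The ground-states are the pairings whose queue $Q$ has minimum zero. The zeros of $Q$ cut the events into \emph{groups}, and a pairing is a ground-state precisely when it sends every arrival to a later departure of the same group. Any one such pair occurs in some ground-state, because deleting it leaves a non-negative queue.

In the \emph{random local problem} of size $N$, the $2N$ times are independent and uniform. The number of groups equals $k\ge1$ with probability $N!\,(2N-1-k)!/[(2N-1)!\,(N-k)!]$ \cite{stat}. Successive probabilities have ratio at most $1/2$, so the moments of this number are bounded uniformly in $N$.

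Let $u$ be a word in $A$ and $D$ with $y\ge0$ more $A$'s than $D$'s, and with a positive surplus of $A$'s in every non-empty proper prefix. Put $n=2N-|u|$. By the ballot formula, the expected number of groups beginning with $u$ is
\begin{equation}\label{words}
2N\binom{2N}{N}^{-1}\frac{y+1}{n+1}\binom{n+1}{(n-y)/2}\;\longrightarrow\;(y+1)\,2^{1-|u|}.
\end{equation}
In particular, the mean number of groups equal to $AD$ tends to $1/2$. The second moment is bounded, so such a group exists with probability bounded away from zero.

\subsection{The Restricted Problem}

There is one home-base, where waiting is free. The word \emph{airport} is reserved for the $N_a$ other sites. A \emph{solution} consists of one pairing at each airport, such that every flight lies on a \emph{rotation} from the home-base to the home-base with at most $L$ legs and duration at most $T$. The duration includes the waits.

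Let $E_*$ be the least total energy of a solution, with $E_*=\infty$ if there is none. Let $E_0$ be the sum of the ground-state energies. When finite, $E_*-E_0$ is a non-negative integer.

\subsection{The Random Restricted Problem}

\paragraph{Fixed network.} We are given a finite directed graph without loops on the home-base and the airports. Its $N_r$ edges are called \emph{routes}. Route $e$ has a flight time $\tau_e>0$ and a positive integer frequency $f_e$. It carries $Nf_e$ flights, and all departure times are independent and uniform. The limits $L$ and $T$ are fixed, and at least one is finite.

\paragraph{Random network.} Each of the $N_a$ airports carries an independent random local problem of size $N$. Fix $0<p<1$, and put $\pb=1-p$ and $m=\lfloor \pb N_aN\rfloor$. Choose $m$ departures, $m$ arrivals and a bijection between them, all uniformly. This defines the \emph{inner} flights and their \emph{inner} events. The other departures go to the home-base, and the other arrivals come from it. Here $L$ is fixed and $T=\infty$.

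\medskip
``With high probability'' (w.h.p.) refers to $N\to\infty$. The letters $c$ and $C$ denote positive constants independent of $N$.

\section{Analysis for a Fixed Network}

\subsection{Characterization of the Network}\label{char}

An \emph{itinerary} is a closed walk that meets the home-base at its two ends only, has at most $L$ legs, and has flight time less than $T$. Waits are almost surely positive, so every legal rotation follows an itinerary. We also regard an itinerary as the vector counting its uses of each route.

The network is \emph{feasible} if $f$ is a non-negative real combination of itineraries. Let $\Gamma$ be the finite set of itineraries with positive weight in some such combination. By averaging,
\begin{equation}\label{fluid}
f=\sum_{\gamma\in\Gamma}x_\gamma\gamma,\qquad x_\gamma>0 .
\end{equation}
Call $N$ \emph{admissible} if $Nf$ is an integer combination of $\Gamma$. The admissible $N$ are the multiples of a fixed positive integer.

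A solution can use only itineraries in $\Gamma$, so feasibility and admissibility are necessary for one to exist. We assume both. The integer solutions of $\sum m_\gamma\gamma=Nf$ form a translate of a fixed lattice, which spans the real solutions of the homogeneous equation. We can therefore fix one with $m_\gamma=Nx_\gamma+O(1)$.

A \emph{connection} consists of a route into an airport and a route out of it. It is \emph{allowed} if it occurs in some $\gamma\in\Gamma$. At each airport the allowed connections form a bipartite graph on the routes. We call its components \emph{terminals}, and let $N_t\ge N_a$ be their total number. By (\ref{fluid}), each terminal $v$ is a random local problem; let $Q_v$ be its ground-state queue.

Put $\bar E=\sum_v\int Q_v$, and let $E_1$ be the least total energy of pairings that use only allowed connections. Then
\[
E_0\le\bar E\le E_1\le E_* .
\]
The bound $E_1$ is still local, being a sum of assignment problems. If every connection is allowed, then $E_1=E_0$.

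For $k\ge1$, define a matrix with rows indexed by routes and columns by $\gamma=(e_1,e_2,\dots)\in\Gamma$:
\begin{equation}\label{M}
M_k(e,\gamma)=\sum_{j:\,e_j=e}\exp\bigl(-2\pi ik(\tau_{e_1}+\dots+\tau_{e_{j-1}})\bigr).
\end{equation}
We will see that its rank is at most $N_r-N_t$. The network is \emph{non-resonant} if equality holds for every $k\ge1$, and \emph{resonant} otherwise.

Finally, a \emph{slot} $\sigma=(\gamma,j)$ is one leg of one itinerary in $\Gamma$. A \emph{stop} $s$ is a pair of consecutive slots $s^-,s^+$, whose routes we denote by $i(s)$ and $o(s)$. We identify a terminal $v$ with its set of stops, of size $|v|$.

A \emph{colouring} gives each flight a slot on its route, so that the slots of any one itinerary receive equally many flights. It turns each stop into a local problem. Pairings at the stops then produce rotations with itineraries in $\Gamma$, and every solution arises in this way.

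\subsection{The Brownian Problem}

Let $F_e(t)$ count the departures on route $e$ in $(0,t]$, extended so that $F_e(t)-Nf_et$ is periodic. Let $B_e$ be independent Brownian bridges with variance $f_et(1-t)$, extended periodically.

The Koml\'os--Major--Tusn\'ady theorem \cite{KMT} couples $F_e(t)-Nf_et$ to $\sqrt N B_e(t)$ so that their uniform distance exceeds $C\log N+x$ with probability at most $Ce^{-cx}$. We use the same $B$ for all $N$. By Borel--Cantelli, almost surely
\begin{equation}\label{KMT}
F_e(t)=Nf_et+\sqrt N B_e(t)+O(\log N)
\end{equation}
uniformly in $t$.

For any vector $B$ of bounded measurable periodic functions, put
\[
W_v(t)=\sum_{e\text{ into }v}B_e(t-\tau_e)-\sum_{e\text{ out of }v}B_e(t),\qquad H_v=W_v-\inf W_v .
\]
Thus $Q_v=\sqrt NH_v+O(\log N)$. Write $\doteq$ for equality up to an additive constant. A \emph{plan} for $B$ consists of bounded measurable periodic functions $z_\sigma$ and $r_s$ with
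\begin{equation}\label{plan}
\sum_{\sigma\text{ on }e}z_\sigma\doteq B_e,\qquad
r_s(t)\doteq z_{s^-}(t-\tau_{i(s)})-z_{s^+}(t),\qquad r_s\ge0 .
\end{equation}
It follows that $\sum_{s\in v}r_s=H_v+y_v$ with constants $y_v\ge0$. The \emph{cost} of the plan is $\sum_vy_v=\sum_s\int r_s-\sum_v\int H_v$. Let $Y(B)$ be the infimum of the cost.

A change in $B$ can be shared equally among the slots of each route, and the $r_s$ kept non-negative by adding constants. Hence $Y$ is finite and Lipschitz in the uniform norm.

``H\"older'' will always mean exponent $0.45$. For H\"older $B$, the infimum may be restricted to H\"older plans: convolve a plan with a narrow smooth probability density, and share out the difference between $B$ and its convolution.

A solution of energy $E$ gives a plan for $(F_e(t)-Nf_et)/\sqrt N$ of cost $(E-\bar E)/\sqrt N$. One takes the centred counting functions of the slots and the queues of the stops, divided by $\sqrt N$. Therefore, almost surely,
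\begin{equation}\label{lower}
\liminf\,(E_*-\bar E)/\sqrt N\ge Y(B).
\end{equation}

\subsection{Resonances}

\begin{lemma}\label{res}
If the network is non-resonant, then $Y(B)=0$ for every continuous $B$. Otherwise $\Prob(Y(B)>0)>0$.
\end{lemma}

\begin{proof}
Take $k$th Fourier coefficients, $k\ge1$, in (\ref{plan}). The second relation determines all slots of an itinerary from its first slot and the $\hat r_s$. The first relation then reads
\[
\hat B=M_k\xi+\Lambda_k\hat r,
\]
where $\xi$ lists the coefficients of the first slots and $\Lambda_k$ is linear. Write $\hat W=\partial_k\hat B$. For all $\xi$ and $\hat r$,
\[
\bigl(\partial_k(M_k\xi+\Lambda_k\hat r)\bigr)_v=\sum_{s\in v}\hat r_s .
\]
So $\partial_k$ is onto, and the range of $M_k$ lies in $\ker\partial_k$, which has dimension $N_r-N_t$. Non-resonance means that the two spaces are equal for all $k$.

In that case, let $B$ be a trigonometric polynomial and take $r_s=H_v/|v|$. Then $\hat B-\Lambda_k\hat r\in\ker\partial_k$, so we can solve for $\xi$ at each of the finitely many frequencies present. This gives a plan of cost zero. By continuity, $Y$ vanishes on all continuous $B$.

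Otherwise, take $\beta\in\ker\partial_k$ outside the range of $M_k$, and let $B(t)=\operatorname{Re}\beta(e^{2\pi ikt}-1)$. Then $H_v=0$, so every plan has $0\le r_s\le y_v$. But $\beta/2-\Lambda_k\hat r$ lies in the range of $M_k$, so $\hat r$ is bounded away from zero. Hence $Y>0$ at this $B$, and on a uniform neighbourhood of it. That neighbourhood has positive probability.
\end{proof}

\begin{lemma}\label{single}
If only one of $L,T$ is finite and $\Gamma$ contains all itineraries, then the network is non-resonant.
\end{lemma}

\begin{proof}
Let $\alpha_u$ and $\beta_u$ be shortest walks, for the limited quantity, from the home-base to $u$ and from $u$ back. Both are empty if $u$ is the home-base. A route $e$ from $u$ to $u'$ lies on some itinerary. Hence $\alpha_ue\beta_{u'}$ is an itinerary, and $\alpha_u\beta_u$ is an itinerary or empty.

Let $\phi M_k=0$, and define $\phi(\omega)=\sum_e\phi_eM_k(e,\omega)$ for any walk $\omega$, using (\ref{M}). Subtracting $\phi(\alpha_u\beta_u)=0$ from $\phi(\alpha_ue\beta_{u'})=0$ gives
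\[
\phi_e=\phi(\beta_u)-e^{-2\pi ik\tau_e}\phi(\beta_{u'}).
\]
So $\phi$ is determined by $N_a$ numbers, and the rank is at least $N_r-N_a\ge N_r-N_t$.
\end{proof}

\subsection{Strict Plans}

Call $B$ \emph{generic} if it has the following properties.
\begin{itemize}
\item It is H\"older.
\item Each $H_v$ has a unique zero $\mu_v$ on the circle, and $H_v(t)\ge c\dist(t,\mu_v)^{0.55}$ for some $c>0$.
\item For every route $e$ from a terminal $u$ to a terminal $v$, we have $\mu_u+\tau_e\ne\mu_v$ modulo 1.
\end{itemize}

\begin{lemma}
The Brownian $B$ is almost surely generic.
\end{lemma}

\begin{proof}
The first property is standard. Each $W_v-W_v(0)$ is a multiple of a Brownian bridge. By Vervaat's theorem \cite{Ver}, $H_v$ read from its zero is a multiple of a Brownian excursion. Near either end, its law is absolutely continuous with respect to that of a three-dimensional Bessel process. By the Dvoretzky--Erd\H{o}s test \cite{MP}, that process exceeds $t^{0.55}$ for all small $t>0$.

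For the third property, an itinerary through $e$ starts at the home-base, so some route meets exactly one of $u,v$. Its bridge enters only one coordinate of $(W_u(t),W_v(t+\tau_e))$. On a short interval, the shifted pieces of any one bridge that occur in this pair are identical or disjoint. The increments of the pair are therefore absolutely continuous with respect to an invertible linear image of planar Brownian motion.

A common local minimum would give a time around which a planar Brownian path stays in a cone of angle less than $\pi$, with tip at its current position. Almost surely there is no such time \cite{Evans,MP}.
\end{proof}

We will use the following \emph{local correction}. Let $g_s$, $s\in v$, be H\"older functions with sum zero. The stops of $v$ are the edges of a connected bipartite multigraph. The vectors of sum zero on these edges are spanned by differences of two edges with a common end. So we can write $g_s=g_s^--g_s^+$, linearly in $g$, where $g^-$ sums to zero over the stops of each incoming route and $g^+$ over those of each outgoing route.

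Add $g_s^-(t)$ to $z_{s^-}(t-\tau_{i(s)})$ and $g_s^+(t)$ to $z_{s^+}(t)$. This preserves the route sums and adds $g_s$ to $r_s$. At other terminals, the $r$'s change by $O(\|g\|_\infty)$, and only at times linked by one flight to the support of $g$.

A plan is \emph{strict} if it is H\"older, has cost zero, and satisfies $r_s\ge H_v/C$ for all $s\in v$ and all $v$, with some $C$.

\begin{lemma}\label{strict}
Almost every $B$ with $Y(B)=0$ has a strict plan. Moreover, $\Prob(Y(B)=0)>0$.
\end{lemma}

\begin{proof}
We move $B$ to a nearby path that has a strict plan, and then compare probabilities.

Let $\mathcal A$ be a compact set of generic $B$. The $\mu_v$ are continuous on $\mathcal A$. So there is an $\eta>0$ such that, on $\mathcal A$,
\begin{equation}\label{sep}
\dist(\mu_u+\tau_e,\mu_v)>2\eta\quad\text{for every route $e$ from $u$ to $v$.}
\end{equation}
Let $\eta'<\eta$. Take a smooth $\chi_v$ with values in $[0,1]$, equal to 1 within $\eta'/2$ of $\mu_v$ and to 0 beyond distance $\eta'$.

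Divide the circle into equal cells of length less than $\eta'/8$. Let $\psi_v$ depend only on the cell $I$ containing $\mu_v$, vanish on $I$, satisfy $\psi_v\ge\dist(\cdot,I)^3$, and have $C^2$ norm bounded by an absolute constant. There are slot functions, zero on the first slots, that produce $r_s=\psi_v$ for all $s\in v$ and all $v$. Let $\zeta$ be the vector of their route sums, normalized to vanish at 0.

For $\theta>0$ put $B'=B+\theta\zeta$. Then $H'_v=H_v+\theta|v|\psi_v$, and the $\mu_v$ are unchanged.

Take a H\"older plan for $B$ and add $\theta$ times these slot functions. At each $v$, make the local correction $g_s=\chi_v\bigl((H_v+y_v)/|v|-r_s\bigr)$, where $r_s$ and $y_v$ belong to the original plan. Subtracting $y_v/|v|$ leaves
\[
r_s'=\chi_v\frac{H_v}{|v|}+(1-\chi_v)\Bigl(r_s-\frac{y_v}{|v|}\Bigr)+\theta\psi_v+\epsilon_s,
\qquad \sum_{s\in v}r'_s=H'_v .
\]
Here $\epsilon_s$ comes from the corrections at other terminals. By (\ref{sep}) it vanishes within $\eta$ of $\mu_v$, and
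\[
|\epsilon_s|\le C\max_u\Bigl(y_u+\max_{\dist(t,\mu_u)\le\eta'}H_u(t)\Bigr).
\]

Within $\eta'/2$ of $\mu_v$ we have $r_s'=H_v'/|v|$. At distances from $\eta'/2$ to $\eta$ we have $r'_s\ge c\theta\eta'^3-y_v$. Further away, $r'_s\ge c\theta\eta^3-y_v-|\epsilon_s|$. If these two bounds are positive, we have a strict plan for $B'$. This can be arranged throughout $\mathcal A$ in two situations.
\begin{itemize}
\item[(i)] If $Y=0$ on $\mathcal A$, any $\theta>0$ will do. Choose $\eta'$ small, using equicontinuity on $\mathcal A$, and then choose plans with small $y_v$.
\item[(ii)] For arbitrary $\mathcal A$, a large $\theta$ will do, since the $y_v$ can be kept bounded.
\end{itemize}

The map $B\mapsto B'$ is a translation on each part of $\mathcal A$ with prescribed cells. It preserves the cells, so the images of these parts are disjoint. The Cameron--Martin formula, with $\int\zeta_e'\,dB_e=-\int\zeta_e''B_e\,dt$, shows that the image has probability at least
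\[
\bigl\langle\, 1_{\mathcal A}\exp(-C\theta\|B\|_\infty-C\theta^2)\,\bigr\rangle ,
\]
where $C$ does not depend on the cells.

The image is contained in $\{Y=0\}$. So (ii) proves the second assertion. For the first, use (i), let $\theta\to0$, and let $\mathcal A$ exhaust $\{Y=0\}$ in measure.
\end{proof}

\subsection{From Plans to Rotations}\label{round}

We now fix an outcome for which $B$ is generic and (\ref{KMT}) holds, and take $N$ large. In the constructions below, constants may depend on this outcome and on the plan.

Put $b=\lceil N^{0.1}\rceil$, and divide the period into $\lceil N/b\rceil$ equal blocks. Given a H\"older plan, define for a slot $\sigma$ of $\gamma$ on the route $e$
\[
X_\sigma(t)=m_\gamma t+\sqrt N\bigl(z_\sigma(t)-z_\sigma(0)\bigr)+\frac{F_e(t)-Nf_et-\sqrt NB_e(t)}{\text{number of slots on }e}.
\]
These functions sum to $F_e$ on each route, with $X_\sigma(0)=0$ and $X_\sigma(1)=m_\gamma$. Over a block, $X_\sigma$ increases by $(x_\gamma+o(1))b$, because $\sqrt N(b/N)^{0.45}=o(b)$.

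At every block boundary, round the $X_\sigma$ up or down while keeping the route sums. In each block, colour the flights according to the rounded increments.

Unroll time onto the real line. Number the arrivals of the stop $s$ by consecutive integers, and likewise its departures. Let $a_s(t)$ and $d_s(t)$ be the numbers of the latest ones at time $t$, and put $q_s=a_s-d_s$. For $t\le t'$,
\begin{equation}\label{growth}
cN(t'-t)-Cb\le a_s(t')-a_s(t)\le CN(t'-t)+Cb,\quad\text{and likewise for }d_s .
\end{equation}
We can shift the numbering so that $b\le q_s-\sqrt Nr_s\le Cb$.

Pair events with equal numbers. The queues are the $q_s=O(\sqrt N)$, so by (\ref{growth}) all waits are $O(N^{-1/2})$. Every itinerary has flight time strictly below $T$, so this is a solution. Its energy is $\bar E+\sqrt N\sum_vy_v+O(b)$. Together with (\ref{lower}), this gives
\begin{equation}\label{limit}
(E_*-\bar E)/\sqrt N\to Y(B)\quad\text{almost surely.}
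\end{equation}

If the plan is strict, we also have at every terminal
\begin{equation}\label{S}
q_s\ge Q_v/C\quad(s\in v),\qquad \sum_{s\in v}q_s\le Q_v+Cb .
\end{equation}
At any one prescribed terminal, (\ref{S}) can be achieved without a strict plan. Make the local correction $g_s=(H_v+y_v)/|v|-r_s$ there, and adjust the constants so that $r_s=H_v/|v|$ at $v$ and $r_s\ge0$ elsewhere.

\subsection{The Exact Local Optimum}

The next task is to remove the error $O(b)$ at one terminal $v$. A \emph{cut} assigns a real time $t_e$ to each route of $v$, with $t_{i(s)}\ge t_{o(s)}$ for all $s\in v$. Its value is
\[
\Phi=\sum_{e\text{ into }v}F_e(t_e-\tau_e)-\sum_{e\text{ out of }v}F_e(t_e)+\text{const},
\]
normalized to equal $Q_v(t)$ when all the times equal $t$. Put $\Delta_v=-\min\Phi\ge0$.

For an allowed pairing with queue $Q_v+K$, the number $\Phi+K$ counts the pairs that arrive by the time of their incoming route and leave after the time of their outgoing route. Hence $K\ge\Delta_v$. The converse is a min-max statement of the kind in ref.~\cite{Orlin}. We need it with control over where the pairing is changed.

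\begin{lemma}\label{window}
Let a colouring satisfy (\ref{growth}), and (\ref{S}) at $v$. Then there is an allowed pairing at $v$ with queue $Q_v+\Delta_v$, of the following form. A set of $O(N^{0.4})$ \emph{window events} are paired among themselves, within distance $O(N^{-0.6})$ of $\mu_v$. All other events are paired within their own stop. Beyond that distance, stop $s$ has $q_s-O(b)$ waiting crews.
\end{lemma}

\begin{proof}
Take a zero of $Q_v$ as the origin of time. By genericity it lies within $O(N^{-0.9})$ of $\mu_v$, and $Q_v\ge cN^{0.115}$ at distance at least $N^{-0.7}$ from the integers.

We have $\sum_sq_s=Q_v+K$ with $\Delta_v\le K\le Cb$. Pick a stop $s_0$, and raise the numbers of its departures by $K-\Delta_v$. Now $q_{s_0}\ge-Cb$, and $q_{s_0}$ can be negative only within $N^{-0.7}$ of an integer. For every cut,
\begin{equation}\label{cut}
\sum_{s\in v}\bigl(a_s(t_{i(s)})-d_s(t_{o(s)})\bigr)=\Phi+\Delta_v\ge0 .
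\end{equation}
Shift both numberings of each stop equally, so that $a_s(0)=0$. Then $d_s(0)=O(b)$.

Let $w=\lfloor N^{0.4}\rfloor$. The window events are those with numbers in $(-w,w]$, and their periodic copies. By (\ref{growth}) they lie within $O(N^{-0.6})$ of an integer.

Pair all other events by equal numbers within their stop. If a departure at time $t$ preceded its arrival, we would have $q_s(t)<0$. Up to a period, $|t|\le N^{-0.7}$, so its number would be $O(N^{0.3})$. It would then be a window event, which it is not.

For the window events we verify Hall's condition. Let $\mathcal D$ be a set of window departures. For an outgoing route $e$, let $t_e$ be the time of the last member of $\mathcal D$ on $e$, or $-\infty$ if there is none. For an incoming route put $t_e=\max_{i(s)=e}t_{o(s)}$. Write $[x]$ for $x$ truncated to $[-w,w]$. The number of window arrivals that can serve some member of $\mathcal D$, minus $|\mathcal D|$, is at least
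\[
\sum_{s\in v}\bigl([a_s(t_{i(s)})]-[d_s(t_{o(s)})]\bigr).
\]

Suppose this sum is negative. The term of $s_0$ is at least $-Cb$ and the others are non-negative. So all terms are $O(b)$, and that of $s_0$ is negative. The latter gives $q_{s_0}(t_{o(s_0)})<0$, and hence $|t_{o(s_0)}|\le N^{-0.7}$.

If one of the two times of a stop is $O(N^{-0.7})$, the corresponding count is $O(N^{0.3})$. The term is $O(b)$, so the other count is also $O(N^{0.3})$, and the other time is $O(N^{-0.7})$ by (\ref{growth}). The terminal is connected, so this spreads to all its routes. Thus no truncation takes place, and we contradict (\ref{cut}).

Away from the window the queues are the renumbered $q_s$, whose sum is $Q_v+\Delta_v$.
\end{proof}

The hypothesis can be met at each terminal separately. Consequently, for large $N$,
\begin{equation}\label{E1}
E_1=\bar E+\sum_v\Delta_v .
\end{equation}

\begin{lemma}\label{tight}
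Each $\Delta_v$ is bounded in probability.
\end{lemma}

\begin{proof}
Take a minimizing cut and a colouring as in Lemma~\ref{window}. Before the renumbering, every difference $a_s(t_{i(s)})-d_s(t_{o(s)})$ lies in $[0,Cb]$. By (\ref{growth}) and connectedness, the earliest time $t$ of the cut and its latest time enclose a run of $k=O(b)$ events. So $k\le N^{1/4}$ w.h.p.

Suppose $\Delta_v\ge x\ge1$. Since $\Phi\ge Q_v(t)-k$, we have $k\ge x$ and $Q_v(t)\le k$.

Call the run regular if, in each of its initial segments, the number of events on each route is within $\varepsilon k$ of its mean. For a regular run, (\ref{fluid}) gives
\[
\Phi\ge c\sum_{s\in v}\#\{\text{events in }(t_{o(s)},t_{i(s)}]\}-C\varepsilon k .
\]
By connectedness the sum is at least $k$. For a small $\varepsilon$, depending only on the network, this makes $\Phi$ positive. So our run is irregular.

The cyclic sequence of routes at $v$ is a uniformly random arrangement. Hoeffding's inequality holds also for sampling without replacement \cite{Hoe}, so a given run of length $k$ is irregular with probability at most $Cke^{-ck}$. Given the run, $Q_v(t)\le k$ requires the remaining walk to stay at or above $-k$, while going from a height in $[-k,k]$ to 0. By the reflection principle this has probability $O(k^2/N)$. Summing over the $O(N)$ starting points,
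\[
\Prob(\Delta_v\ge x)\le C\sum_{k\ge x}k^3e^{-ck}+o(1),
\]
with constants depending only on the network.
\end{proof}

\subsection{Fitting the Terminals Together}

\begin{lemma}\label{glue}
If a colouring satisfies (\ref{growth}) and (\ref{S}) at all terminals, then $E_*=E_1$ for large $N$.
\end{lemma}

\begin{proof}
Take $\eta\le1/10$ satisfying (\ref{sep}). Call an event at $v$ \emph{near} if it lies within $\eta$ of $\mu_v$. No flight has two near ends.

Apply Lemma~\ref{window} at every terminal. Assign each pair of window events to some stop with the right connection, and each other pair to its own stop. The pairs assigned to $s$ have a queue $q'_s\ge0$. It is at least $c\sqrt N$ at distance $\eta$ or more from $\mu_v$, and $\sum_{s\in v}q_s'=Q_v+\Delta_v$.

For each window pair assigned to $s$, recolour its two flights with $s^-$ and $s^+$. No flight is recoloured twice. This changes the slot totals by $O(N^{0.4})$. Restore the totals $m_\gamma$ by recolouring $O(N^{0.4})$ flights with no near end; by (\ref{growth}), each slot has order $N$ such flights.

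In the new colouring, the events of $s$ differ from those assigned to $s$ by $O(N^{0.4})$ events, none of them near. So $s$ has a numbering whose queue $q_s''$ equals $q_s'$ within $\eta$ of $\mu_v$, and equals $q_s'+O(N^{0.4})$ elsewhere. Thus $q_s''\ge0$. Also $\sum_{s\in v}q_s''=Q_v+\Delta_v$, because the two sides have the same jumps and agree near $\mu_v$.

Pair events with equal numbers. The bounds (\ref{growth}) persist with $N^{0.4}$ in place of $b$, so the waits are still $O(N^{-1/2})$. We obtain a solution, and its energy is $E_1$ by (\ref{E1}).
\end{proof}

The construction can be carried out without knowing $B$. Compute $E_1$ and the $\Delta_v$ from the assignment problems. For a trial constant $C$, solve a linear feasibility problem whose unknowns are the values of $X_\sigma$ at the block boundaries and the shifts of the numberings. Its constraints are:
\begin{itemize}
\item the route sums and end values of Section~\ref{round};
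\item block increments between $b/C$ and $Cb$;
\item (\ref{S}) at the block boundaries, each $X_\sigma$ being read at the boundary nearest to its argument.
\end{itemize}
Round the result, and use the least numbering shifts for which $q_s\ge Q_v/C$ at all times. This gives (\ref{growth}) and (\ref{S}) with larger constants. Then perform the matchings and recolourings above, with $\eta=1/C$ and with a zero of $Q_v$ in place of $\mu_v$.

Try $C=10,\dots,N$, and accept a legal solution of energy $E_1$. This takes polynomial time. If $B$ has a strict plan, some fixed $C$ succeeds for all large $N$.

\subsection{The Total Energy}

\begin{theorem}\label{fixed}
Fix a feasible network with limits $L,T$, and let $N\to\infty$ through the admissible values. Put $P_\infty=\Prob(Y(B)=0)$.
\begin{enumerate}
\item[(a)] $E_1-\bar E$ is bounded in probability, and $(E_*-E_1)/\sqrt N$ converges in distribution to $Y(B)$.
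\item[(b)] $\Prob(E_*=E_1)\to P_\infty>0$. A polynomial-time algorithm finds a solution of energy $E_1$ with probability tending to $P_\infty$.
\item[(c)] $P_\infty=1$ if and only if the network is non-resonant.
\item[(d)] $\Prob(E_*=E_0)\to1$ if and only if the network is non-resonant and every connection is allowed.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from (\ref{limit}), (\ref{E1}) and Lemma~\ref{tight}.

Almost surely on $\{Y>0\}$, we have $E_*>E_1$ for large $N$, by (\ref{limit}) and $\Delta_v=O(b)$. Almost surely on $\{Y=0\}$, Lemmas~\ref{strict} and \ref{glue} give $E_*=E_1$ for large $N$, and the algorithm succeeds. With the positivity in Lemma~\ref{strict}, this proves (b). Part (c) is Lemma~\ref{res}.

If every connection is allowed, then $E_1=E_0$, and (d) follows from (b) and (c). Suppose some connection is not allowed. Its airport has a group $AD$ with probability bounded away from zero. Given the times at that airport, the routes of its arrivals and of its departures are arranged uniformly. So with probability bounded away from zero, some group $AD$ forces that connection, and then $E_*>E_0$.
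\end{proof}

By Lemma~\ref{single}, the criterion simplifies when there is only one limit and $\Gamma$ contains all itineraries. The bound is then saturated w.h.p.\ exactly when every connection lies on some itinerary.

With two limits this simpler criterion fails. Let an airport $u$ be reached from the home-base either by one leg of duration $0.3$ or by two legs of duration $0.1$. Let there be two such ways from an airport $u'$ back, through a different intermediate airport. Give these six routes frequency 1, and add a route from $u$ to $u'$ with duration $0.1$ and frequency 2.

For $L=4$ and $T=0.65$ there are just two itineraries, and every connection is allowed. However, $N_r-N_t=7-4>2$, so the network is resonant. The saturation probability converges to a number strictly between 0 and 1, and with the complementary probability the excess is of order $\sqrt N$.

Theorem~\ref{fixed} also applies to the usual set partitioning formulation. A fractional partition into legal rotations uses only $\Gamma$, and gives a fractional assignment at each terminal, so it costs at least $E_1$. For a non-resonant network, the linear relaxation therefore has no integrality gap at all, w.h.p.

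\section{Network Statistics}

We turn to the random network. It has $N_aN-m$ rotations, each containing at most $L-1$ of the $N_aN$ pairs. So for $p<1/(L-1)$ and large $N$ there is no solution. We assume
\begin{equation}\label{range}
L\ge4,\qquad \frac1{L-1}<p<1,
\end{equation}
and write $\ell=L-2$ for the largest number of inner flights in a rotation. Put
\begin{equation}\label{lambda}
\lambda=2N_a\left(\frac{1-\sqrt p}{p}\right)^2\left(\frac{1-p}{2N}\right)^{L-3}.
\end{equation}

\subsection{Traps}

An inner departure is \emph{shielded} if no arrival from the home-base precedes it in its group. An inner arrival is \emph{shielded} if no departure for the home-base follows it in its group. A \emph{link} is a group $AD$ with both events inner; these two events are shielded.

A \emph{trap} is a sequence of $\ell-1$ distinct inner flights, joined by links, that begins with a shielded departure and ends with a shielded arrival. Let $J$ be the number of traps.

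If all airports of a trap are in ground-states, its flights are flown in succession, with an inner flight before and after. They then lie on a loop missing the home-base, or on a rotation with too many legs. Thus $J>0$ implies $E_*>E_0$.

\subsection{Distribution of the Number of Traps}

Let $U$, $V$ and $Z$ count the shielded departures, the shielded arrivals and the links.

A shielded departure is the last letter of a word $u$ beginning a group, where that letter and all $n_A(u)$ arrivals of $u$ are inner. For fixed $u$, the numbers of occurrences at different airports are independent and have bounded variance. Different occurrences are disjoint, so the conditions of being inner are asymptotically pairwise independent. Words longer than $k$ contribute at most $CN_a\sum_{j>k}\pb^{\,j/2}$ to the mean of $U$.

Hence $\langle U\rangle=O(N_a)$. If $N_a\to\infty$, then (\ref{words}) and Chebyshev's inequality give, in probability,
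\[
U/N_a\to\pb\kappa,\qquad \kappa=\sum_{u\text{ ending in }D}(y+1)\,2^{1-|u|}\,\pb^{\,n_A(u)} .
\]

To evaluate $\kappa$, delete the last letter of $u$. What remains is a positive path ending at height $j=y+1$, with weight $\pb/2$ for each $A$ and $1/2$ for each $D$. Cut it at its last visits to the heights $1,\dots,j-1$. Each of the $j$ pieces is an $A$ followed by a Dyck word. By the Catalan generating function, the total weight of one piece is $\rho=1-\sqrt{1-\pb}=1-\sqrt p$. Thus
\[
\kappa=\sum_{j\ge1}j\rho^j=\frac{1-\sqrt p}{p}.
\]
Time reversal gives the same results for $V$. Likewise $\langle Z\rangle=O(N_a)$, and $Z/N_a\to\pb^{\,2}/2$.

\begin{lemma}\label{poisson}
If $\lambda$ has a finite limit, $J$ converges to a Poisson variable with that mean. If $\lambda\to\infty$, then $J/\lambda\to1$ in probability.
\end{lemma}

\begin{proof}
Condition on everything except the bijection defining the inner flights. A trap is specified by a shielded departure, $\ell-2$ links and a shielded arrival, and it prescribes $\ell-1$ values of the bijection. If $\lambda\to0$, the first moment suffices. Otherwise $N_a\to\infty$, and the conditional mean of $J$ is, up to factors tending to 1 in probability,
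\[
\frac{UVZ^{\ell-2}}{m^{\ell-1}}\sim
\frac{(\pb\kappa N_a)^2(\pb^{\,2}N_a/2)^{\ell-2}}{(\pb N_aN)^{\ell-1}}=\lambda .
\]
In the same way, ordered $k$-tuples of traps with no common flight have mean $(1+o(1))\lambda^k$.

A union of traps splits into paths and cycles of flights joined by links. Paths of $j$ flights with shielded ends have mean $O(N_aN^{-j})$, and cycles have mean $O(N^{-j})$. These bounds multiply over the parts. Two distinct traps with a common flight form a cycle, or a path with $j\ge\ell$, and such parts have mean $O((1+\lambda)/N)$.

For bounded $\lambda$, the $k$th factorial moment is therefore $\lambda^k+o(1)$. For $\lambda\to\infty$, the conditional variance is $o(\lambda^2)$.
\end{proof}

\subsection{Low Events}\label{low}

In this subsection and the next, $N_a$ is at most a fixed power of $N$. The \emph{level} of an event is the larger of the values of $Q$ just before and after it. An event is \emph{low} if its level is at most $\log^3N$.

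W.h.p.\ all shielded events are low. Indeed, a departure of higher level has more than $\log^3N$ arrivals before it in its group, and these are all inner with probability at most $\pb^{\,\log^3N}$. Arrivals are symmetric.

W.h.p.\ no airport has more than $\log^9N$ low events. To see this, note that a simple random walk at height at most $\log^3N$ turns negative within $\log^6N$ steps with probability at least $c$. So the probability that it stays non-negative and makes that many low steps is at most $e^{-c\log^2N}$. Choosing the starting point and conditioning on the endpoint costs only a factor $O(N^{3/2})$.

Let $G$ be the multigraph on the airports whose edges are the inner flights with both ends low. Given the bound on low events, the mean number of connected subgraphs with $i$ vertices and $j$ edges, for fixed $j$, is
\begin{equation}\label{sub}
O\bigl(N_a^{\,i-j}(\log^{18}N/N)^j\bigr),\qquad i\le j+1 .
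\end{equation}
So w.h.p.\ all components have a bounded number of edges.

Call a component \emph{good} if it is a tree with at most $\ell-1$ edges, and let $R$ count the edges of the other components. Each such edge lies in a connected subgraph with $\ell$ edges, or in a smaller one containing a cycle. By (\ref{sub}),
\begin{equation}\label{R}
R/(1+\lambda)\to0\quad\text{in probability.}
\end{equation}

Every trap lies in $G$ and is determined by its first flight. So at least $J-R$ traps lie in good components. Each of these is an entire component, and must contain an airport that is not in a ground-state. Hence, w.h.p.,
\begin{equation}\label{lb}
E_*-E_0\ge J-R .
\end{equation}

\subsection{Construction of a Solution}

\begin{lemma}\label{build}
W.h.p.\ a solution of energy at most $E_0+J+R$ exists, and is found in randomized polynomial time.
\end{lemma}

\begin{proof}
Give the label 0 to flights from the home-base, and $\ell+1$ to flights to it. We will label the inner flights by $1,\dots,\ell$, and find pairings along which the labels increase strictly. Such pairings form a solution.

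\emph{Step 1: random labels.} Label the inner flights independently and uniformly, and fix a small $\varepsilon>0$. W.h.p., every cyclic run of $k$ events at every airport has two properties.
\begin{itemize}
\item The number of arrivals with any given label is within $\varepsilon k+\log^2N$ of its mean, and likewise for departures.
\item At most $\varepsilon k+\log^2N$ of its events belong to flights whose other end is low.
\end{itemize}
For the first, apply Hoeffding's inequality in turn to the pattern of $A$'s and $D$'s, to the choice of inner events, and to the labels. For the second, condition on everything except the bijection. The other ends are then sampled without replacement from sets in which the low events have proportion $o(1)$. Each failure probability is $O(e^{-c\log^2N})$, so a union bound applies.

\emph{Step 2: extra crews.} Consider the first departure of each trap in a good component, and the departure of each edge in the other components. Pair each with a separate arrival from the home-base at its airport, and delete the two events.

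Deleting a pair subtracts 1 from the queue on an interval, and adding the constant 0 or 1 restores the minimum to zero. So each such pair costs at most one unit of energy, and the total cost is at most $J+R$. Each airport loses $O(1)$ events, and its ground-state queue changes by $O(1)$.

It remains to find suitable ground-states for the remaining events. The word ``low'' keeps its original meaning.

\emph{Step 3: new labels.} Choose a \emph{reference} ground-state at every airport. A \emph{chain} is a maximal sequence of inner flights joined by reference pairs with both events low.

An interior flight of a chain is an edge of $G$ whose departure was not deleted, so it lies in a good component. Hence no chain is closed. If a chain has more than $\ell$ flights, its interior flights form an entire good component. This component is a directed path with $\ell-1$ edges, and by Step 2 it is not a trap.

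For a component of this kind, we can prevent such a chain by the choice of one reference state.
\begin{itemize}
\item If its first departure is not shielded, pair it with an arrival from the home-base.
\item If its last arrival is not shielded, pair it with a departure for the home-base.
\item Otherwise two consecutive flights are not joined by a link, and we leave them unpaired with each other. This is possible since every group other than $AD$ ends in $DD$.
\end{itemize}
Components have disjoint sets of airports, so these choices are compatible. All chains now have at most $\ell$ flights.

Relabel each inner flight with a low arrival by its position in its chain. An inner flight whose only low end is its departure is last in its chain; relabel it $\ell$. Labels now increase along every reference pair of two low events. Note that an inner flight whose only low end is its arrival has received the label 1.

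\emph{Step 4: Hall's condition.} At one airport, number the remaining events from a zero of their ground-state queue. We must match each departure to an earlier arrival with a smaller label.

Let $\mathcal D$ be a set of departures. Let $t_j$ be the position of its last member with label at least $j$, or 0 if there is none, so that $t_1\ge\dots\ge t_{\ell+1}$. Letting $j$ range over $1,\dots,\ell+1$, define
\begin{align*}
\mathcal A'&=\{\text{arrivals with label }j-1\text{ and position}\le t_j\},\\
\mathcal D'&=\{\text{departures with label }j\text{ and position}\le t_j\}.
\end{align*}
Every member of $\mathcal A'$ can serve some member of $\mathcal D$, and $\mathcal D\subseteq\mathcal D'$. It suffices to show $|\mathcal A'|\ge|\mathcal D'|$.

The events up to $t_{\ell+1}$ contribute to $|\mathcal A'|-|\mathcal D'|$ the value $h\ge0$ of the queue there. Put $k=t_1-t_{\ell+1}$, and consider the next $k$ events with their random labels. The means cancel for $2\le j\le\ell$. For $j=1$ the mean is $\delta k+O(1)$, where
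\[
\delta=\tfrac12\,(p-\pb/\ell)>0
\]
by (\ref{range}).

Now account for Step 3. Lowering the label of an arrival, or raising that of a departure, cannot decrease $|\mathcal A'|-|\mathcal D'|$. Every other change concerns a flight whose other end is low, and these are few by Step 1. Thus
\[
|\mathcal A'|-|\mathcal D'|\ge h+\delta k-C(\varepsilon k+\log^2N),
\]
and we take $\varepsilon<\delta/(2C)$.

Suppose the left side is negative. Then $h$ and $k$ are $O(\log^2N)$, so all $k$ events are low. Consider a departure in $\mathcal D'$ with label $j$, and its reference partner. If the partner lies at or before $t_{\ell+1}$, it is in $\mathcal A'$. Otherwise both events are low. The partner then has a label $i-1$ with $i\le j$, and a position at most $t_j\le t_i$, so it is again in $\mathcal A'$.

The reference state thus injects $\mathcal D'$ into $\mathcal A'$, a contradiction. Hall's condition holds, and the pairings are found by bipartite matching.
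\end{proof}

\subsection{The Excess Energy}

\begin{theorem}\label{random}
In the random network, with no limit on duration, fix $L\ge4$ and $1/(L-1)<p<1$. Let $N\to\infty$, let $N_a$ be any function of $N$, and define $\lambda$ by (\ref{lambda}). Then
\[
\Prob(E_*=E_0)=e^{-\lambda}+o(1).
\]
If $\lambda$ has a finite limit, then $E_*-E_0$ converges to a Poisson variable with that mean, and a randomized polynomial-time algorithm finds an optimal solution w.h.p. If $\lambda\to\infty$ and $N_a$ is at most a fixed power of $N$, then $(E_*-E_0)/\lambda\to1$ in probability.
\end{theorem}

\begin{proof}
For polynomially bounded $N_a$, (\ref{lb}) and Lemma~\ref{build} give $|E_*-E_0-J|\le R$ w.h.p. If $\lambda$ is bounded, then $N_a$ is polynomially bounded and $R=0$ w.h.p., by (\ref{R}). The last two assertions now follow from Lemma~\ref{poisson} and (\ref{R}).

For the first assertion, pass to a subsequence on which $\lambda$ converges in $[0,\infty]$. A finite limit has just been treated. If $\lambda\to\infty$, then $J>0$ w.h.p.\ by Lemma~\ref{poisson}, which needs no bound on $N_a$.
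\end{proof}

\section{Conclusions}

We have determined when the local bound of ref.~\cite{stat} is saturated, for two ensembles of large restricted problems with uniformly random timetables.

On a fixed feasible network, saturation holds w.h.p.\ precisely when all connections are allowed and there is no resonance. In the absence of resonance, the restricted optimum is w.h.p.\ a sum of single-airport assignment problems. A resonance produces an excess of order $\sqrt N$ with a probability strictly between 0 and 1, although the local degeneracy is as large as ever.

On a random network with a leg limit satisfying (\ref{range}), the outcome is decided by the few forced connections at each airport. They destroy saturation when $N_a$ reaches the order $N^{L-3}$. For the limits $L=15$ and $25$ used in ref.~\cite{long}, the exponents are 12 and 22. This is consistent with the saturation observed there, although those test problems come from a different ensemble.

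Three cases are not covered: random networks with a limit on duration, the borderline value $p=1/(L-1)$, and many airports of bounded size.

\end{document}
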